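\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pg}{\mathcal{P}_\gamma}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\begin{document}

\title{Model-Free Attack Attenuation in Discrete-Time Linear Agents: The Optimal Gain Is Quasi-Polynomial for a Fixed Number of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best attenuation achievable by agents that must learn their dynamics while under an unmeasured attack is studied. There are $N$ identical discrete-time linear agents, each with $n$ measured states and $m$ inputs. The only prior knowledge is a number $\gamma\ge2$. It bounds the norm of the system matrices, and also the $H_\infty$ norm, from an attack on all states to the state and input, under some unknown state feedback. A deterministic controller that pools the agents' measurements is shown to have $\ell_2$ gain at most $\sqrt{2m}\,\gamma^{O(\lceil m/N\rceil\log\gamma)}$, for every $n$. It needs no stabilizing policy, no attack-free data and no bound on the attack. Conversely, for large $\gamma$ and $n\ge\gamma$, every controller has worst-case gain $\gamma^{\Omega(\log\gamma)}$, even if it is centralized and randomized and $m=1$. For fixed $m$, the optimal gain over all state dimensions is therefore $\exp\Theta(\log^2\gamma)$. For deterministic controllers and $n\ge m$, the exponent must also grow linearly with $m/N$. The controller solves nonconvex feasibility problems, and no claim is made about its running time.
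\end{abstract}

\section{Introduction}

A controller is autonomous if it can do its job without being given a model. It is resilient if an attacker can cause only damage proportional to the effort spent. The two requirements conflict. An autonomous controller has to experiment on its plant, and the attacker can corrupt these experiments or let them destabilize the plant.

Moghadam and Modares \cite{MM} seek both properties for a leader-follower multi-agent system (MAS) with identical agents. An observer layer gives each follower a reference, and a local $H_\infty$ controller, found by off-policy reinforcement learning \cite{MLJ}, attenuates attacks on sensors and actuators. Their learning algorithm starts from an admissible policy. As their Remark 4 acknowledges, it also needs the attack signal, or a substitute disturbance, to be measured. The basic question is thus left open. If a controller that knows the dynamics can guarantee the attenuation level $\gamma$, what can be guaranteed when the dynamics are unknown and the attack is active and unmeasured from the start?

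Adaptive control gives partial answers. Cusumano and Poolla \cite{CP} obtained finite, but very large, $\ell_2$ gains. Scalar plants and finite sets of plants are treated in \cite{MR,Rantzer,Ho}. Chen and Hazan \cite{CH} showed that the start-up cost of controlling an unknown plant can be $2^{\Omega(n)}$, using plants with $m=n$ inputs. Chen, Ghai, Hazan and Megretski \cite{CGHM} obtained a nearly matching $\ell_2$ gain for fully actuated plants, and singled out underactuated plants as the main open case. The guarantees of \cite{CH,YHW} cover underactuated plants, but their exponents grow with the dimension. The exponent in \cite{HWQ} depends mainly on the number of unstable modes, but that work has spectral assumptions and no adversary.

This paper answers the question in discrete time, up to a constant in the exponent, when $m$ is fixed. Assume full state measurement, and let a known $\gamma$ bound both the system matrices and the known-model $H_\infty$ level. Then the optimal gain over all state dimensions is
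\[
\gamma^{\Theta(\log\gamma)} .
\]
The upper bound does not depend on $n$. For single-input plants with $\gamma$ polynomial in $n$, it is $n^{O(\log n)}$ in place of an exponential. The lower bound shows that a gain polynomial in $\gamma$ is impossible. The exponential barrier of \cite{CH} turns out to be governed by the number of inputs per agent, $m/N$. A team of $N\ge m$ identical agents that share their data removes it. To the best of our knowledge, neither a dimension-free bound of this kind nor the superpolynomial lower bound was known. Note that $\gamma$ itself is exponential in $n$ for some plants \cite{Tsiamis}, and no improvement is claimed for those.

Several ingredients have precedents. Large probing inputs and restarts on a guessed attack budget come from \cite{CH,CGHM}. Alternating between identification and redesign goes back at least to \cite{Lee}, and reducing instability gradually resembles discount annealing \cite{Perdomo}. Lemma 2 is a weighted coprime-factor robustness argument \cite{Vinnicombe}, and Theorem 2 adapts the deterministic construction of \cite{CH}. What is new is the horizon-doubling scheme, with its dimension-free analysis, and the cascade of hidden modes which shows that its cost is necessary.

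\section{Preliminary}

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_2$ the $\ell_2$ norm of a vector sequence. A plant is a matrix $\theta=[A\;\;B]\in\R^{n\times(n+m)}$.

\smallskip\noindent\textbf{Definition 1.} For $\gamma\ge2$, the class $\Pg$ consists of the plants with $\|\theta\|\le\gamma$ for which some $K$ makes $A+BK$ Schur stable and
\begin{equation}\label{hinf}
\sup_{|z|=1}\left\|\col{I}{K}(zI-A-BK)^{-1}\right\|\le\gamma .
\end{equation}
One such gain $K_\theta$ is fixed for each $\theta\in\Pg$.
\smallskip

Sequences are identified with formal power series in the delay $q$. For $F=\sum_{t\ge0}F_tq^t$ and $\rho>0$, let
\[
\|F\|_{(\rho)}=\sum_{t\ge0}\|F_t\|\rho^{-t}.
\]
This norm is submultiplicative and nonincreasing in $\rho$. For a plant $\theta$ and a gain $K$, put
\begin{equation}
\begin{gathered}
R_K=\sum_{t\ge0}(A+BK)^tq^t,\qquad \Phi_K=\col{I}{K}R_K,\\
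V_K=\col{0}{I}+q\,\Phi_KB .
\end{gathered}
\end{equation}
The attack-free trajectory with initial state $x_0$ and input $u=Kx+\eta$ is
\begin{equation}\label{traj}
\col{x}{u}=\Phi_Kx_0+V_K\eta .
\end{equation}
Throughout, $\kappa=\gamma^7\ge128$ and $\rho_0=e^{-1/(4\gamma^2)}$.

\begin{lemma}
(a) If $\theta\in\Pg$ and $K=K_\theta$, then $\|K\|\le\gamma$, and $R_K$, $\Phi_K$, $V_K$ all have $\|\cdot\|_{(\rho_0)}$ norm at most $\kappa$.

(b) Suppose $\|\theta\|\le\gamma$, and every initial state $x_0$ has an attack-free trajectory with $\|(x,u)\|_2\le\beta\|x_0\|$. If $2\beta^3\le\gamma$, then $\theta\in\Pg$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\section{Model-Free Control Protocols and Their Vulnerability to Attacks}

In this section the problem is formulated, and limits that apply to every protocol are derived. Consider $N$ followers and a leader,
\begin{equation}\label{agents}
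\begin{aligned}
x_i(t+1)&=Ax_i(t)+Bu_i(t)+D_i\omega_i(t),\\
\zeta_0(t+1)&=A\zeta_0(t)+Bv_0(t),
\end{aligned}
\end{equation}
where $D_i$ and the attack $\omega_i$ are unknown. Follower $i$ measures $x_i+a_i$, where $a_i$ is a sensor attack. As in \cite{MM}, a network layer supplies it with estimates $r_i$ and $\upsilon_i$ of the leader's state and input. Their defect is
\[
d_i(t)=r_i(t+1)-Ar_i(t)-B\upsilon_i(t).
\]
It vanishes, for example, if the leader's signals are relayed correctly with a fixed delay.

Let $X_t\in\R^{n\times N}$ have as columns the measured errors $x_i+a_i-r_i$, and let $U_t\in\R^{m\times N}$ have as columns the corrections $u_i-\upsilon_i$. Then
\begin{equation}\label{sys}
X_{t+1}=AX_t+BU_t+W_t ,
\end{equation}
where column $i$ of $W_t$ is
\begin{equation}\label{lump}
D_i\omega_i(t)-d_i(t)+a_i(t+1)-Aa_i(t).
\end{equation}
Write $Z_t=[X_t^T\;\;U_t^T]^T$.

\smallskip\noindent\textbf{Assumption 1.} The plant $\theta=[A\;\;B]$ lies in $\Pg$. The number $\gamma$ is known, and $\theta$ is not.

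\smallskip\noindent\textbf{Definition 2.} A \textbf{controller} chooses $U_t$ as a function of $X_0,\dots,X_t$. It has \textbf{gain} $\Gamma$ if, for all $\theta\in\Pg$, all $X_0$, all sequences $W$ and all $t$,
\begin{equation}\label{gain}
\sum_{s=0}^{t}\|Z_s\|_F^2\le\Gamma^2\Big(\|X_0\|_F^2+\sum_{s=0}^{t-1}\|W_s\|_F^2\Big).
\end{equation}
A randomized controller may also use a random seed, and the left side is then replaced by its expectation.
\smallskip

For $N>1$ the agents thus pool their measurements at each step. The case $N=1$ describes an agent that learns alone.

\smallskip\noindent\textbf{Problem 1. (Model-Free Attack Attenuation)} Find the infimum $\Gamma^*(\gamma,n,m,N)$ of the gains of deterministic controllers.
\smallskip

If $\theta$ were known, $U_t=K_\theta X_t$ would give gain $\gamma$. The first theorem shows that no power of $\gamma$ suffices without the model.

\begin{theorem}
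There are absolute constants $c>0$ and $\gamma_0$ with the following property. If $\gamma\ge\gamma_0$, $n\ge\gamma$ and $m,N\ge1$, then every controller, deterministic or randomized, has gain at least $\gamma^{c\log\gamma}$. This remains true if \eqref{gain} is required only for $W=0$ and for $X_0$ with a single nonzero entry, and if a constant depending on $\theta$ may be added to its right side.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The plants in the proof have about $\log\gamma$ unstable modes, with geometrically decreasing growth rates, placed behind geometrically increasing delays. A controller that knows their frequencies can treat one mode without exciting the others. A controller that does not know them excites the next mode each time it cancels the present one, and it finds out only after the next delay.

The second limit concerns the number of inputs.

\begin{theorem}
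If $n\ge m$, then
\[
\Gamma^*(\gamma,n,m,N)\ge(\gamma/2)^{\lfloor (m-1)/(N+1)\rfloor}.
\]
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\noindent\textbf{Remark 1.} Some prior bound such as $\gamma$ is necessary; related limitations are discussed in \cite{MR,French}. Let $n=m=N=1$, and suppose a deterministic controller has finite gain on the plant $[2\;\;\beta]$, with $\beta>0$. Start it from $X_0=1$ with $W=0$. From $2X_t=X_{t+1}-\beta U_t$ one gets $\|U\|_2\ge\|X\|_2/\beta$. The same signals arise on the plant $[0\;\;0]$ under the attack $W_t=X_{t+1}$, so the gain on that plant is at least $1/\beta$. Hence no deterministic controller has finite gain on every stabilizable plant.

\section{The Proposed Attack Mitigation Approach}

In this section a controller is constructed that matches Theorem 1.

\subsection{Overall structure of the proposed approach}

The controller does not attempt to identify $\theta$. It identifies only the first $T$ steps of the response to the inputs. This is enough to find a feedback under which the state grows by at most a fixed power of $\gamma$ every $T$ steps. With that feedback in place, an experiment of length $2T$ costs only another power of $\gamma$. After $O(\log\gamma)$ doublings the feedback is stabilizing. An outer loop guesses the size of the attack, and restarts the procedure when the guess is refuted.

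The parameters are
\begin{equation}
k=\lceil m/N\rceil,\qquad \Lambda=\kappa^{35},\qquad \Gamma_0=\Lambda^{2kJ+1},
\end{equation}
where $J$ is the least integer with $2^J\ge20\gamma^2\ln\kappa$. Since $2^J\le280\gamma^3\le\gamma^{12}$, one has $2^J\le\kappa^2$ and $J\le12\log_2\gamma$.

\subsection{The proposed model test}

The next lemma is the reason that $n$ plays no role. The model $\theta'$ in it may be entirely wrong in directions that the inputs do not reach within $T$ steps.

\begin{lemma}
Let $\theta,\theta'\in\Pg$, $\|K\|\le\gamma$ and $1\le T\le\kappa^2$. Let $V_{K,t}$ be the coefficients of $V_K$ for the true plant $\theta$, and suppose
\begin{equation}\label{fit}
\|(\theta-\theta')V_{K,t}\|\le2\kappa^{-8},\qquad 0\le t<T .
\end{equation}
Then $K'=K_{\theta'}$, applied to the true plant, satisfies
\begin{equation}\label{good}
\|(A+BK')^t\|\le\kappa^{4+5t/T},\qquad t\ge0 .
\end{equation}
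If $T\ge20\gamma^2\ln\kappa$, then also $\sum_{t\ge0}\|(A+BK')^t\|\le\kappa^4$.
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

Condition \eqref{fit} is checked by the following experiment, called a \textbf{stage}. Its data are a gain $K$, a horizon $T$ and a scale $b'>0$. For $1\le r\le k$, let column $i$ of $E_r\in\R^{m\times N}$ be the unit vector $e_{(r-1)N+i}$, or zero if this index exceeds $m$. Count time from the start of the stage. For $0\le t<kT$, apply
\begin{equation}\label{probe}
U_t=\begin{cases}KX_t+\Lambda^rb'E_r,& t=(r-1)T,\ 1\le r\le k,\\ KX_t,&\text{otherwise.}\end{cases}
\end{equation}
Different agents thus probe different inputs at the same time. Form the estimates
\begin{equation}\label{est}
\hat H_t=\sum_{r=1}^k\frac{1}{\Lambda^rb'}X_{(r-1)T+t}E_r^T,\qquad1\le t\le T .
\end{equation}
A model $\theta'=[A'\;\;B']\in\Pg$ \textbf{passes} if
\begin{equation}\label{test}
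\begin{gathered}
\|B'-\hat H_1\|\le\kappa^{-8},\\
\|(A'+B'K)\hat H_t-\hat H_{t+1}\|\le\kappa^{-8},\quad1\le t<T .
\end{gathered}
\end{equation}

\subsection{The proposed resilient controller}

The controller is given in Algorithm 1. All choices in it are made by a fixed deterministic rule.

\begin{algorithm}[!ht]
\caption{Doubling-Horizon Resilient Control}
\begin{algorithmic}[1]
\State Apply $U_t=0$ until the first time at which $X_t\ne0$.
\State Start an \textbf{epoch} at the current time $\tau$. Set $K=0$ and take the \textbf{budget}
$b=\big(\|X_\tau\|^2+\sum_{s<\tau}\|Z_s\|^2\big)^{1/2}$.
\For{$j=1,\dots,J$}
\State Run a stage with gain $K$, horizon $T=2^j$ and scale $b_j=\Lambda^{2k(j-1)}b$.
\State Choose a model $\theta'$ that passes, and set $K=K_{\theta'}$.
\EndFor
\State Apply $U_t=KX_t$ from then on.
\Statex \textbf{Abort rule.} Suppose that at time $t$ no model passes, or that the prescribed $U_t$ would make $\sum_{s=\tau}^t\|Z_s\|^2>\Gamma_0^2b^2$. Then do not apply it, and go to step 2 at time $t$.
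\end{algorithmic}
\end{algorithm}

\begin{lemma}
Let Assumption 1 hold. If an epoch starts at $\tau$ with budget $b$, and $\sum_{s\ge\tau}\|W_s\|^2\le b^2$, then it is never aborted.
\end{lemma}
\begin{proof} See Appendix E. \end{proof}

\begin{theorem}
There is an absolute constant $C$ such that, for all $\gamma\ge2$ and all $n,m,N$,
\begin{equation}\label{upper}
\Gamma^*(\gamma,n,m,N)\le\sqrt{\min\{N,2m\}}\;\gamma^{C\lceil m/N\rceil\log\gamma}.
\end{equation}
This gain is achieved by Algorithm 1. If $N\ge2m$, the algorithm is run separately in teams of between $m$ and $2m-1$ agents.
\end{theorem}
\begin{proof} See Appendix F. \end{proof}

Theorems 1 and 3 combine as follows.

\begin{corollary}
Let $\gamma\ge\gamma_0$ and $n\ge\gamma$. Then
\[
\log\Gamma^*(\gamma,n,m,N)=\Theta(\log^2\gamma)
\]
in each of two cases:
\begin{enumerate}
\item $m$ is fixed and $N$ is arbitrary, with constants depending only on $m$;
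\item $m\le\min\{N,\gamma\}$, with absolute constants.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 2.} In the second case cooperation matters. By Theorem 2, an agent that learns alone has gain at least $(\gamma/2)^{\lfloor(m-1)/2\rfloor}$, while a team of $m$ agents achieves $\gamma^{O(\log\gamma)}$. The drawback is that an attack on one member can trigger probing in its teammates. When $m/N$ is unbounded, Theorems 1--3 leave a gap. Apart from the square root in \eqref{upper}, the exponent of $\gamma$ lies between the orders $m/N+\log\gamma$ and $(m/N)\log\gamma$.

\section{Model-Free Resilient Synchronization}

The result is now translated back to the MAS \eqref{agents}. Signals without an index are stacked over the followers, and $D\omega$ stacks the signals $D_i\omega_i$.

\begin{theorem}
Let Assumption 1 hold, let the followers use the controller of Theorem 3, and let $\Gamma$ be the right side of \eqref{upper}. Then
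\begin{multline*}
\|(x-r,\,u-\upsilon)\|_2\le\|a\|_2+\Gamma\big(\|x(0)-r(0)\|\\
+\|D\omega\|_2+\|d\|_2+(1+\gamma)\|a\|_2\big).
\end{multline*}
If $D\omega$, $a$ and $d$ are square summable, then $x_i-r_i\to0$ for all $i$. If also $r_i-\zeta_0\to0$, then follower $i$ synchronizes to the leader.
\end{theorem}
\begin{proof}
By \eqref{lump} and $\|A\|\le\gamma$, the sequence $(X_0,W_0,W_1,\dots)$ has Frobenius $\ell_2$ norm at most the expression multiplying $\Gamma$. Apply \eqref{gain}, and note that the true and measured errors differ by $a$. A square-summable sequence tends to zero.
\end{proof}

\noindent\textbf{Remark 3.} If each follower runs Algorithm 1 alone, the bound holds for each follower separately, with $N=1$. Its controller is then unaffected by attacks on the sensors and actuators of the others. Persistent attacks are covered too, because \eqref{gain} holds on every horizon. Multiplying \eqref{gain} by $(1-e^{-\alpha})e^{-\alpha t}$ and summing over $t$ gives a discounted gain condition of the kind used in \cite{MM}, for every $\alpha>0$. Protecting the network layer against hijacked nodes is a separate problem, which enters here only through $d$.

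\section{Conclusion}

For discrete-time linear agents with measured states and a fixed number of inputs, learning under attack raises the optimal attenuation level from a known bound $\gamma$ to $\gamma^{\Theta(\log\gamma)}$, in the worst case over all state dimensions. The upper bound holds for every dimension, and identical agents can remove its exponential dependence on the number of inputs by probing together. The constants obtained are large, so the result describes what is achievable rather than a practical tuning. Three questions remain: the exact exponent for unbounded $m/N$, an efficient replacement for the nonconvex search in step 5, and the continuous-time counterpart.

\appendices

\section{Proof of Lemma 1}

Let $A_K=A+BK$ be Schur stable, and let $P$ solve
\[
P=I+K^TK+A_K^TPA_K .
\]
Suppose $P\preceq\beta^2I$. Then $A_K^TPA_K\preceq P-I\preceq(1-\beta^{-2})P$. Since $I+K^TK\preceq P$, it follows that
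\begin{equation}\label{decay}
\left\|\col{I}{K}A_K^t\right\|\le\beta(1-\beta^{-2})^{t/2}.
\end{equation}

(a) Applying \eqref{hinf} to an impulse gives $P\preceq\gamma^2I$. By \eqref{decay}, $\|K\|\le\gamma$ and
\[
\|R_K\|_{(\rho_0)}\le\|\Phi_K\|_{(\rho_0)}\le\frac{\gamma}{1-e^{-1/(4\gamma^2)}}\le5\gamma^3 .
\]
Hence $\|V_K\|_{(\rho_0)}\le1+5\gamma^4/\rho_0\le6\gamma^4\le\kappa$.

(b) The pair $(A,B)$ is stabilizable. Let $K$ be the linear quadratic optimal gain for identity weights. Its cost matrix satisfies $P\preceq\beta^2I$. Summing \eqref{decay} over $t$ bounds the left side of \eqref{hinf} by $2\beta^3$.

\section{Proof of Theorem 1}

\emph{Step 1: the plants.} Let $M=\lfloor(\log_4\gamma)/61\rfloor$, and take $\gamma_0$ so large that $M\ge3$. Put
\[
L=4^M,\quad G=L^{12},\quad\ell_j=4^jL,\quad\sigma_j=\frac{\ln G}{\ell_j},
\]
and $\ell=\ell_M=L^2$. Since $2\le\ln G\le L$, one has $2/\ell\le\sigma_j\le1/4$ for $1\le j\le M$.

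The state consists of a real shift register $s_1,\dots,s_\ell$ and of modes $y_1,\dots,y_M\in\mathbb C\cong\R^2$. With scalar input $\mu_t$, the dynamics are
\begin{equation}
\begin{gathered}
s_1(t+1)=\mu_t,\qquad s_{p+1}(t+1)=s_p(t),\\
y_j(t+1)=\lambda_jy_j(t)+s_{\ell_j}(t).
\end{gathered}
\end{equation}
Here $\lambda_j=e^{\sigma_j+\mathrm i\varphi_j}$, and $\varphi_j$ is one of the $2\ell_j$ angles
\[
(2p+1)\pi/(2\ell_j),\qquad0\le p<2\ell_j .
\]
The angle $\varphi_1$ is fixed, and the others are unknown. This gives a family of at most $(2L^2)^{M-1}$ plants. Each has $\ell+2M\le n$ states and satisfies $\|\theta\|\le4$. Pad with states that have zero dynamics and with inputs that have no effect.

Write $\nu_j=1/\lambda_j$ and $\hat\mu(\nu)=\sum_{t\ge0}\mu_t\nu^t$. If $\mu\in\ell_2$, then $y_j\in\ell_2$ if and only if
\begin{equation}\label{moment}
y_j(0)+\sum_{t\ge0}\nu_j^{t+1}s_{\ell_j}(t)=0 .
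\end{equation}
In that case
\begin{equation}\label{back}
y_j(t)=-\sum_{p\ge0}\nu_j^{p+1}s_{\ell_j}(t+p).
\end{equation}

\emph{Step 2: the plants lie in $\Pg$.} Take an initial state of norm at most one. Since $s_{\ell_j}(t)=\mu_{t-\ell_j}$ for $t\ge\ell_j$, condition \eqref{moment} reads $\hat\mu(\nu_j)=c_j$, where
\[
|c_j|\le2G(1+\sqrt\ell)\le4GL .
\]
Consider the $2M$ points $\nu_j,\bar\nu_j$ and the pseudo-hyperbolic distance $|\nu-\nu'|/|1-\bar\nu'\nu|$. For points of moduli $e^{-\sigma}$ and $e^{-\sigma'}$ with $0<4\sigma'\le\sigma\le1/4$, this distance is at least
\[
\frac{e^{-\sigma'}-e^{-\sigma}}{1-e^{-\sigma-\sigma'}}
=\frac{\sinh\frac{\sigma-\sigma'}2}{\sinh\frac{\sigma+\sigma'}2}\ge\frac12 .
\]
The distance between $\nu_j$ and $\bar\nu_j$ is at least $1/(2\ell)$, because $|\sin\varphi_j|\ge1/\ell_j$.

For each of the $2M$ points $\nu$, let $\mathcal B_\nu$ be the Blaschke product that vanishes at the other $2M-1$ points. Its coefficient sequence has $\ell_2$ norm one, and
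\[
|\mathcal B_\nu(\nu)|\ge2^{-(2M-2)}/(2\ell)=2/L^3 .
\]
Let $\hat\mu$ be the sum of the functions $c_j\mathcal B_{\nu_j}/\mathcal B_{\nu_j}(\nu_j)$ and $\bar c_j\mathcal B_{\bar\nu_j}/\mathcal B_{\bar\nu_j}(\bar\nu_j)$ over $j$. It has real coefficients, it satisfies $\hat\mu(\nu_j)=c_j$ for all $j$, and
\[
\|\mu\|_2\le4MGL^4\le GL^5 .
\]
Each register cell has $\ell_2$ norm at most $1+\|\mu\|_2$. By \eqref{back}, $\|y_j\|_2\le\ell(1+\|\mu\|_2)$. The whole trajectory therefore has norm at most
\[
(2+L+\sqrt M L^2)\,2GL^5\le GL^8=L^{20}.
\]
Since $2L^{60}\le L^{61}\le\gamma$, Lemma 1(b) applies.

\emph{Step 3: choosing the angles.} Fix a deterministic controller. Let $W=0$. Let follower 1 start with $y_1(0)=1$, and let all other entries of $X_0$ be zero. From now on $\mu$ is the input of follower 1.

For $j\ge2$, the modes $y_j,\dots,y_M$ of every follower are zero up to time $\ell_j$, whatever the angles. Hence $\mu_0,\dots,\mu_{\ell_j-1}$ do not depend on $\varphi_j,\dots,\varphi_M$. Define
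\[
h_j=\max_{t<\ell_j/2}|\mu_t|,\qquad j\ge1 .
\]
By Parseval's identity, the average of $|\sum_{t<\ell_j}\mu_t\nu_j^t|^2$ over the $2\ell_j$ values of $\varphi_j$ is $\sum_{t<\ell_j}\mu_t^2e^{-2\sigma_jt}$. This is at least $h_j^2/G$. So $\varphi_2,\dots,\varphi_M$ can be chosen one after another such that
\begin{equation}\label{excite}
\Big|\sum_{t<\ell_j}\mu_t\nu_j^t\Big|\ge h_jG^{-1/2},\qquad2\le j\le M .
\end{equation}

\emph{Step 4: the cascade.} We claim that, on the chosen plant,
\begin{equation}\label{claim}
\sum_t\|Z_t\|_F^2\ge L^{6(M-1)} .
\end{equation}
We may assume that the sum is finite. Then \eqref{moment} gives $|\hat\mu(\nu_1)|\ge G$, and $\hat\mu(\nu_j)=0$ for $2\le j\le M$. Note that $\sum_{t\ge0}e^{-3\sigma_jt/4}\le\ell$ and $\ell<G^{1/4}$.

Call an index $i\ge2$ \emph{reached} if $h_i\ge G^{(i-2)/4}$. Some $t$ satisfies $|\mu_t|\ge e^{\sigma_1t/4}$, since otherwise $|\hat\mu(\nu_1)|\le\ell<G$. Let $i\ge2$ be the least index with $t<\ell_i/2$. If $i>2$, then $t/\ell_1\ge4^{i-2}/2\ge i-2$. In either case $i$ is reached.

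Now let $j\le M$ be reached. By \eqref{excite} and $\hat\mu(\nu_j)=0$,
\[
\Big|\sum_{t\ge\ell_j}\mu_t\nu_j^t\Big|\ge h_jG^{-1/2}.
\]
If $|\mu_t|\le h_je^{\sigma_jt/4}$ held for all $t\ge\ell_j$, the left side would be at most $h_jG^{-3/4}\ell$, which is smaller. Hence some $t\ge\ell_j$ satisfies
\[
|\mu_t|\ge h_jG^{t/(4\ell_j)} .
\]
Let $i$ be the least index with $t<\ell_i/2$. Then $i>j$, and
\[
t/\ell_j\ge\max\{1,4^{i-j-1}/2\}\ge i-j .
\]
Thus $h_i\ge h_jG^{(i-j)/4}$, and $i$ is reached. Repeating the argument, some $i>M$ is reached. Therefore $\sup_t|\mu_t|\ge G^{(M-1)/4}=L^{3(M-1)}$, which proves \eqref{claim}.

\emph{Step 5: randomization and offsets.} For a randomized controller, every value of the seed has a plant in the family for which \eqref{claim} holds. Averaging over the family, some fixed plant has expected cost at least
\[
\big(L^6/(2L^2)\big)^{M-1}\ge L^{2(M-1)} .
\]
The gain is therefore at least $L^{M-1}=4^{M(M-1)}\ge\gamma^{c\log\gamma}$. Finally, Steps 3 and 4 apply with $y_1(0)=\alpha$ for any $\alpha>0$, and then give $\alpha^2$ times the same cost. The family is finite, so letting $\alpha\to\infty$ removes any additive constant.

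\section{Proof of Theorem 2}

By padding, assume $n=m$. Take $B=I$ and $A=(\gamma/2)O$ with $\|O\|\le1$. The gain $K=-A$ shows that these plants lie in $\Pg$. Let $W=0$, let the first column of $X_0$ be a unit vector, and let the other columns be zero.

Let $S_t$ be the span of the columns of $X_0,\dots,X_{t-1}$, with $S_0=\{0\}$. Let $p_t$ be the component of the first column of $X_t$ orthogonal to $S_t$. We construct
\[
O=\sum_tg_tp_t^T/\|p_t\|
\]
term by term, with orthonormal vectors $g_t$. The $p_t$ are mutually orthogonal, so $\|O\|\le1$. The terms with index at least $t$ vanish on $S_t$. Hence the earlier terms determine $X_0,\dots,X_t$ and $U_t$.

Choose $g_t$ orthogonal to $S_{t+1}$, to $g_0,\dots,g_{t-1}$ and to the first column of $U_t$. This is possible as long as $(t+1)(N+1)<m$. The first column of $X_{t+1}$ then has inner product $(\gamma/2)\|p_t\|$ with $g_t$. Since $g_t\perp S_{t+1}$, it follows that $\|p_{t+1}\|\ge(\gamma/2)\|p_t\|$. The construction runs for $\lfloor(m-1)/(N+1)\rfloor$ steps, which gives the bound.

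\section{Proof of Lemma 2}

Let $K_*=K_\theta$, and let $\Phi_*$ and $V_*$ be the corresponding series of the true plant. Put
\[
\rho=\max\{1,\rho_0\kappa^{5/T}\},\qquad\Delta=(\theta-\theta')V_* .
\]

We first show that $\Delta$ is small. By \eqref{traj}, $V_*=V_K\eta$ with $\eta=[-K\;\;I]V_*$. Lemma 1 gives $\|\eta\|_{(1)}\le\kappa^2$. Since $\Delta=(\theta-\theta')V_K\eta$, condition \eqref{fit} yields $\|\Delta_t\|\le2\kappa^{-6}$ for $t<T$. Lemma 1 also gives $\|\Delta\|_{(\rho_0)}\le\kappa^2$. Splitting the sum at $T$,
\begin{equation}\label{small}
\|\Delta\|_{(\rho)}\le2\kappa^{-6}T+\kappa^2(\rho_0/\rho)^T\le2\kappa^{-3}.
\end{equation}

Now let $R=R_{K'}$ and $\Phi=\Phi_{K'}$ for the true plant. Let $R'=(I-q(A'+B'K'))^{-1}$ be the corresponding series for the model. By \eqref{traj},
\[
\Phi=\Phi_*+V_*(K'-K_*)R .
\]
Moreover $R=I+q\theta\Phi$ and $\theta'\Phi=(A'+B'K')R$. Combining these three identities gives
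\begin{equation}\label{loop}
R=R'\big[I+q(\theta-\theta')\Phi_*+q\Delta(K'-K_*)R\big].
\end{equation}
Lemma 1, applied to $\theta'$ and to $\theta$, bounds $\|R'\|_{(\rho)}$ and $\|\Phi_*\|_{(\rho)}$ by $\kappa$. Both $\|\theta-\theta'\|$ and $\|K'-K_*\|$ are at most $2\gamma\le\kappa$.

Let $\Sigma_p=\sum_{t\le p}\|R_t\|\rho^{-t}$, which is finite. The coefficients of \eqref{loop} up to degree $p$ involve only those of $R$ up to degree $p$. By \eqref{small},
\[
\Sigma_p\le\kappa+\kappa^3+2\kappa^{-1}\Sigma_p .
\]
Hence $\Sigma_p\le\kappa^4$ for every $p$. As $\rho\le\kappa^{5/T}$, this proves \eqref{good}. If $T\ge20\gamma^2\ln\kappa$, then $\rho=1$, and the last assertion follows.

\section{Proof of Lemma 3}

Run the epoch without the abort rule. It suffices to show that a model passes in every stage, and that $\sum_{s\ge\tau}\|Z_s\|^2\le\Gamma_0^2b^2$.

We prove by induction that at the start of stage $j$, where $T=2^j$, the state has norm at most $b_j$ and
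\begin{equation}\label{ind}
\|K\|\le\gamma,\qquad\|(A+BK)^t\|\le\kappa^{4+10t/T}\quad(t\ge0).
\end{equation}
This holds for $j=1$, since $K=0$ and $\|A\|\le\kappa$.

Count time from the start of stage $j$, and put $H_t=(A+BK)^{t-1}B$. For $1\le r\le k$ and $1\le t\le T$, the input \eqref{probe} gives
\begin{equation}\label{resp}
X_{(r-1)T+t}=\sum_{p=0}^{r-1}\Lambda^{r-p}b_jH_{pT+t}E_{r-p}+Y_{r,t},
\end{equation}
where $Y_{r,t}$ is the response to the initial state and to $W$. By \eqref{ind}, the Cauchy--Schwarz inequality, $b\le b_j$ and $T\le\kappa^2$,
\begin{equation}\label{bounds}
\begin{gathered}
\|H_{pT+t}\|\le\kappa^{15+10p},\\
\|Y_{r,t}\|\le\kappa^{4+10r}(1+\sqrt{rT})b_j\le\kappa^{16r}b_j .
\end{gathered}
\end{equation}

Substitute \eqref{resp} into \eqref{est}. The terms with $p=0$ sum to $H_t$, because $\sum_rE_rE_r^T=I_m$. For $p\ge1$, the matrix $\sum_{r>p}E_{r-p}E_r^T$ is a partial shift, so its norm is at most one. Therefore
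\[
\|\hat H_t-H_t\|\le\sum_{p\ge1}\kappa^{15-25p}+\sum_{r\ge1}\kappa^{-19r}\le\kappa^{-9}.
\]

Every $\theta'\in\Pg$ satisfies $1+\|A'+B'K\|\le\kappa$. Hence the true plant passes \eqref{test}. Next, observe that
\[
\begin{aligned}
(\theta-\theta')V_{K,0}&=H_1-B',\\
(\theta-\theta')V_{K,t}&=H_{t+1}-(A'+B'K)H_t,\qquad t\ge1 .
\end{aligned}
\]
So every model that passes satisfies \eqref{fit}. Lemmas 1 and 2 now give \eqref{ind} for the new gain and the horizon $2T$.

By \eqref{resp} and \eqref{bounds}, every state of the stage, including the last, has norm at most $\kappa^{16}\Lambda^kb_j\le b_{j+1}$. This completes the induction.

Within the stage, $\|Z_t\|\le\kappa^{17}\Lambda^kb_j$. The stage has $kT$ steps, so
\[
\Big(\sum_{\text{stage }j}\|Z_t\|^2\Big)^{1/2}\le\sqrt{kT}\,\kappa^{17}\Lambda^kb_j\le\Lambda^{2k}b_j=b_{j+1}.
\]
After stage $J$, Lemma 2 gives $\sum_t\|(A+BK)^t\|\le\kappa^4$. By Young's convolution inequality, the rest of the trajectory contributes at most $\kappa^5(b_{J+1}+b)$. The total is at most
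\[
(2+2\kappa^5)b_{J+1}\le\Lambda b_{J+1}=\Gamma_0b .
\]

\section{Proof of Theorem 3}

Fix $t$. The signals $Z_0,\dots,Z_t$ do not depend on $W_s$ for $s\ge t$, so set these to zero. Let
\[
\Omega=\Big(\|X_0\|^2+\sum_{s<t}\|W_s\|^2\Big)^{1/2}.
\]
If no epoch has started by time $t$, there is nothing to prove. Every epoch lasts at least one step, because its first step has $\|Z_\tau\|\le(1+\Lambda)b\le\Gamma_0b$. The controller is therefore well defined.

We claim that every budget is at most $3\gamma\Gamma_0\Omega$. The first budget is the norm of the first nonzero state, which is $X_0$ or some $W_s$. So it is at most $\Omega$. Suppose that an epoch with budget $b$ is aborted at time $t'$. Then $b<\Omega$, by Lemma 3. The abort rule guarantees that the steps actually taken in that epoch satisfy $\sum_{s=\tau}^{t'-1}\|Z_s\|^2\le\Gamma_0^2b^2$. In particular $\|X_{t'}\|\le\gamma\Gamma_0b+\Omega$. The next budget is thus at most
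\[
b+\Gamma_0b+\gamma\Gamma_0b+\Omega\le3\gamma\Gamma_0\Omega ,
\]
which proves the claim.

Let $b$ be the budget of the epoch in which $U_t$ is applied. By the definition of $b$ and the abort rule,
\[
\Big(\sum_{s\le t}\|Z_s\|^2\Big)^{1/2}\le b+\Gamma_0b\le6\gamma\Gamma_0^2\,\Omega .
\]
Since $\|Z_s\|_F\le\sqrt N\|Z_s\|$, and the spectral norm is at most the Frobenius norm, Algorithm 1 has gain at most $6\sqrt N\gamma\Gamma_0^2$. Here $\Gamma_0=\gamma^{245(2kJ+1)}$ and $J\le12\log_2\gamma$. This proves \eqref{upper} for $N<2m$.

For $N\ge2m$, split the followers into teams of between $m$ and $2m-1$ agents. Each team has $k=1$. Adding the inequalities \eqref{gain} of the teams completes the proof.

\end{document}
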